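# Worst-Case Lower Bound for Reward-Blind Transition Perturbation in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Tewari (2019) explore in average-reward unichain MDPs by moving all estimated transition vectors toward one random state, and they ask for an extension to the episodic setting. We give a negative answer for every algorithm of this kind. The algorithms we consider know the rewards but use them only for planning. They plan with J sampled probability vectors per step and state-action pair, each within ℓ₁ distance B/√N of the estimate from N visits. On time-homogeneous unichain MDPs with horizon H ≥ 5 and S ≥ 2H² states, their worst-case regret is at least K/poly(S,H,B) − 1 for up to K = ((S−H²)/J)^{H−3}/(8H) episodes. This holds however the samples are correlated or adapted to past states and actions. For S ≥ H³, drawing new directions at every step matches this number of episodes up to polynomial factors. If a loss of εH per episode is acceptable, O(1/ε²) directions per episode suffice.

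## 1 Introduction

A simple way to explore in reinforcement learning (RL) is to perturb the estimated transition probabilities and act optimally in the perturbed Markov decision process (MDP). The direction-consistent perturbation of Agrawal and Jia (2017) works this way, as does posterior sampling with known rewards (Osband et al., 2013). In their usual form both are *reward-blind*: the rewards enter the planning step but not the perturbation.

Agrawal and Jia (2017) prove a worst-case bound for average reward with Õ(S) samples per state-action pair, and they ask whether fewer samples suffice. Xu and Tewari (2019) use a single sample in unichain MDPs. Their argument rests on a probability of about 1/S of being optimistic, and they name the episodic setting as an open direction.

The polynomial worst-case bounds known for randomized exploration in episodic MDPs use an additional device. Russo (2019) and Xiong et al. (2022) add noise to rewards or values. Pacchiano et al. (2021) add reward noise and also allow signed transition vectors. Tiapkin et al. (2022) need only logarithmically many posterior samples, but they add a fictitious state with a large reward. The lower bounds we know of concern particular samplers. Thompson sampling can fail for exponentially long in linear and combinatorial bandits (Hamidi and Bayati, 2020; Zhang and Combes, 2021). Foster et al. (2023) give MDPs on which a form of posterior sampling has regret at least of order min{S, 2^{Ω(H)}}, a bound that is still polynomial in S. These results leave open whether a better designed transition perturbation would work.

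We show that no reward-blind perturbation that stays within polynomially inflated confidence sets has polynomial regret, unless it draws nearly S samples per pair. For S ≥ H³, the number of episodes needed to reach a small inverse-polynomial average regret is (S/J)^H up to polynomial factors. The hard MDPs have time-homogeneous rewards and transitions, and they satisfy the unichain assumption of Xu and Tewari (2019). The obstacle is the deadline. Under average reward, one state is the best destination at all times. Under a fixed horizon, a different state can be best at each step, and the sampler must guess them all at once.

## 2 Background on RL

**RL problem.** An MDP $M$ has $S$ states, $A$ actions, an initial distribution $P_0$, an unknown transition kernel $P$ and known rewards $r(s,a)\in[0,1]$. Unless stated otherwise, $P$ and $r$ do not depend on the step. An episode consists of $H$ transitions $(s_h,a_h,s_{h+1})$, all of which are observed. Let $V(\pi)$ be the expected total reward of a policy $\pi$ when $s_1\sim P_0$, and let $V^*=\max_\pi V(\pi)$. The regret after $K$ episodes is $R_K=\sum_{k\le K}(V^*-V(\pi_k))$. We write $N_k(s,a)$ and $\hat P_k(\cdot\mid s,a)$ for the visit count and the empirical transition vector before episode $k$.

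Following Xu and Tewari (2019), we call $M$ *unichain* if every stationary policy induces an irreducible chain. Its hitting time $T_M$ is the largest expected first passage time over all such policies and all pairs of states. The *gap* $\Delta_M$ is the smallest positive value of $V_h^*(s)-Q_h^*(s,a)$.

**Definition 2.1.** A *reward-blind algorithm with $J$ samples* consists of a sampler and a planner. Before each episode, the sampler outputs for every $(h,s,a)$ a *menu* $\mathcal P_h(s,a)$ of at most $J$ probability vectors on the state space. The menus may depend in any way on past states and actions, on internal randomness and on $S,A,H,K$. The planner sets $\tilde V_{H+1}=0$, computes

$$\tilde Q_h(s,a)=r(s,a)+\max_{p\in\mathcal P_h(s,a)}p^\top\tilde V_{h+1},\qquad \tilde V_h(s)=\max_a\tilde Q_h(s,a),$$

and acts greedily, breaking ties arbitrarily.

For $J=1$ the planner solves one perturbed MDP. For larger $J$ it solves the merged MDP of Asmuth et al. (2009) and Agrawal and Jia (2017).

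**Definition 2.2.** The algorithm has *radius* $B$ if, on every MDP, the following holds with probability at least $7/8$. In every episode $k\le K$, every vector $p$ offered for a visited pair $(s,a)$ satisfies

$$\|p-\hat P_k(\cdot\mid s,a)\|_1\le B/\sqrt{N_k(s,a)}.\tag{1}$$

Direction-consistent perturbation has radius $O(\sqrt{S\log(SAHK)})$. Dirichlet posterior sampling with prior mass $a_0$ per pair has radius $O(\sqrt{a_0+S+\log(SAHKJ)})$. Indeed, the posterior mean is within $\sqrt{a_0/N}$ of the estimate, and the mass of each set of states is a Beta variable, which is sub-Gaussian with variance proxy at most $1/(4N)$ (Marchal and Arbel, 2017).

## 3 Algorithm

Our upper bound uses the perturbation of Agrawal and Jia (2017), with Hoeffding widths for simplicity. The episode is divided into phases, and each phase has its own directions. A random counter sets the phase lengths, which makes the problem stationary within a phase. This randomization of the horizon is borrowed from option pricing (Carr, 1998).

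**Algorithm 1** Direction-consistent perturbation with $m$ phases

**Input:** $N_k$, $\hat P_k$, and integers $1\le m\le H$ and $1\le J\le S$. Let $\ell=\log(3SAHK)$.

1. Set $P_k^-(s'\mid s,a)=\big(\hat P_k(s'\mid s,a)-\sqrt{\ell/N_k(s,a)}\big)_+$, with $P_k^-=0$ at unvisited pairs. Set $\beta_k(s,a)=1-\sum_{s'}P_k^-(s'\mid s,a)$.
2. Set $I_0=m$ and $I_h=(I_{h-1}-\xi_h)_+$, where the $\xi_h$ are independent Bernoulli$(m/H)$ variables.
3. Draw independent, uniformly random sets $Z_0,\dots,Z_m$ of $J$ states each.

**Output:** $\mathcal P_h(s,a)=\{P_k^-(\cdot\mid s,a)+\beta_k(s,a)\mathbb 1_z:\ z\in Z_{I_h}\}$, where $\mathbb 1_z$ is the point mass at $z$.

This sampler is reward-blind and has radius $2S\sqrt\ell$. When $m=H$, every step is its own phase.

## 4 Main results

Our main result is a lower bound for the whole class.

**Theorem 4.1.** *Let $H\ge5$, $S\ge10H$, $A=2$, $B\ge\sqrt S$ and $L=\max\{S-H^2,\ S/(2H)\}$. Suppose that*

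$$K\le\frac1{8H}\Big(\frac LJ\Big)^{H-3}.\tag{2}$$

*For every reward-blind algorithm with $J$ samples and radius $B$, there is a time-homogeneous unichain MDP with $T_M\le2S^2$ and $\Delta_M\ge1/(240H^3)$ on which*

$$\mathbb E R_K\ge\frac{cK}{SB^2H^{11}}-1,$$

*where $c>0$ is an absolute constant.*

For $J=1$ and $S=10H$, the range (2) is exponential in $S$. It remains superpolynomial when $J$ is any fixed fraction of $S$.

**Corollary 4.2.** *Fix $\delta,\gamma\in(0,1)$ and $C\ge1$. For all large $S$ and $A=2$, there are $H$ and $K$ with the following property. Every reward-blind algorithm with $J\le(1-\delta)S$ samples and radius $(SH\log 2K)^C$ has, on some time-homogeneous unichain MDP, expected regret larger than both $(SHT_M)^CK^{1-\gamma}$ and $(SHT_M\log(2K)/\Delta_M)^C$.*

*Proof.* Take $H=\lfloor\sqrt{\delta S/2}\rfloor$, so that $L/J\ge1+\delta/2$, and take $K=\lfloor(1+\delta/2)^{H-3}/(8H)\rfloor$. Then $K=\exp(\Theta(\sqrt S))$, and Theorem 4.1 gives regret at least $K/\mathrm{poly}(S)$. ∎

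The exponential rate in (2) is attained.

**Theorem 4.3.** *On every time-homogeneous MDP, Algorithm 1 satisfies*

$$\mathbb ER_K\le HK\sqrt{\frac1m-\frac1H}+4\ell H^2\sqrt{\Big(\frac SJ\Big)^{\min\{m,H-1\}}S^3AK}+1.$$

With $m=H$ the first term vanishes, and the average regret falls below $\varepsilon$ after $(S/J)^{H-1}\mathrm{poly}(S,A,H,1/\varepsilon)$ episodes. If $S\ge H^3$, then $L^{H-3}\ge S^{H-3}/3$, so this matches (2) up to polynomial factors. With $m=\min\{H,\lceil\varepsilon^{-2}\rceil\}$, the average regret falls below $2\varepsilon H$ after $(S/J)^m\,\mathrm{poly}(S,A,H,1/\varepsilon)$ episodes. Hence the per-episode loss in Theorem 4.1 cannot be raised to a constant fraction of $H$.

Two simpler results are proved in Appendix D. The first removes the radius condition when the MDP may depend on the step, as in Russo (2019). In particular, it covers posterior sampling with any prior on the kernel that is chosen without looking at the rewards.

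**Proposition 4.4.** *Let $S,H\ge2$, $A=2$ and $K\le\frac12((S-1)/J)^{H-1}$. For every reward-blind algorithm with $J$ samples, there is an MDP with step-dependent rewards and transitions on which $\mathbb ER_K\ge K/(60H)$.*

The second shows that the probability of optimism in Xu and Tewari (2019) has the best possible order for a reward-blind sampler. It describes the situation where one pair is unvisited and all other pairs are well estimated.

**Proposition 4.5.** *For $S\ge7$ there are $S-1$ unichain MDPs, with kernels that differ at only one pair, such that the following holds. Draw stationary menus of size $J$ from the same law for all of them. Suppose every vector offered for any other pair is within $\ell_1$ distance $1/24$ of the truth. Then for one of these MDPs, with optimal average reward $\lambda^*$, the perturbed optimal average reward exceeds $\lambda^*-1/48$ with probability at most $J/(S-1)$.*

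### 4.1 Proof of Theorem 4.1

The rewards hide a vector $\theta$ of $n=H-3$ states, where $\theta_j$ is the best state when $j$ steps remain. One action is worth taking only because it leads, after a random delay, to the right $\theta_j$ at the right time. The planner rejects this action unless the sampler guesses all of $\theta$. Until then, the sampler learns nothing about $\theta$.

**The hard instances.** For $1\le j\le n$ let

$$b_j=2-\frac j{2n},\qquad p_j=\frac1n\Big(1-\frac1n\Big)^{n-j},\qquad v=\sum_{j=1}^np_j(b_j-1),\qquad \mu=\frac1{24n^2}.$$

Then $b_j\in[3/2,2)$, $p_j\ge1/(3n)$ and $0.3<v<1$.

The state space contains a gate $s_0$, a penalty state $s_-$, a clock $o_1,\dots,o_{H-1}$, delay states $d_1,\dots,d_n$ and exits $u_1,\dots,u_n$. Indices of $d$ and $u$ are taken modulo $n$. The remaining $S-3H+5$ states form a set $X$, described by the following lemma, which is proved in Appendix A.

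**Lemma 4.6.** *There are a map $\phi:X\to X\cup\{o_1\}$ without cycles, a set $\Theta\subseteq X^n$ with $|\Theta|\ge L^n$, and functions $g_\theta:X\to[-2,2]$ for $\theta\in\Theta$, with the following property. Let $G_\tau(x)$ be the sum of $g_\theta$ over the first $\tau$ states of $x,\phi(x),\phi^2(x),\dots$, stopped on leaving $X$. Then $G_\tau(\theta_j)=b_j$ for $1\le\tau\le j$, and $G_\tau(x)\le0$ in all other cases.*

The MDP $M_\theta$ has actions $0$ and $1$ and is defined by the table below.

| Pair | Score $g$ | Next state |
|---|---|---|
| $(o_i,0)$, $i<H-1$ | $0$ | $o_{i+1}$ |
| $(o_{H-1},0)$ | $0$ | $s_-$ with probability $1/2$, otherwise uniform on all states |
| $(s_-,0)$ | $-2$ | $o_1$ |
| $(s_0,0)$ | $-1+v-\mu$ | $o_1$ |
| $(s_0,1)$ | $-1$ | $d_n$ |
| $(d_j,0)$ | $0$ | $u_j$ with probability $1/n$, otherwise $d_{j-1}$ |
| $(u_j,0)$ | $0$ | $o_1$ |
| $(u_j,1)$ | $-1$ | $\theta_j$ |
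| $(x,0)$, $x\in X$ | $g_\theta(x)$ | $\phi(x)$ |

A listed pair has reward $r=1/2+g/(10H)$. An unlisted pair $(s,1)$ has reward $0$ and the transitions of $(s,0)$. An episode starts at $s_0$ with probability $q$ and at $o_1$ otherwise, where

$$\alpha=\frac1{48H^4},\qquad N_0=\Big\lceil\frac{32B^2}{\alpha^2}\Big\rceil,\qquad K_0=8SN_0,\qquad q=\frac1{8K_0}.$$

Suppose $\tau\le H$ steps remain. Under any menus, always playing $0$ earns at least $\tau/2-1/5$, while starting with an unlisted pair earns at most $(\tau-1)/2+1/5$. So unlisted pairs are never chosen, and their gap is at least $1/10$. We discard them and measure values by the score $g$.

**Value of the gate.** Call $(s_0,1)$ and the pairs $(u_j,1)$ *free*. The menus of an episode *cover* $\theta$ if there is an index $i$ with the following property: for every $j\le n$, the menu of $(u_{i+j},1)$ with $j+1$ steps remaining contains a vector with mass more than $1/2$ on $\theta_j$. A probability vector has at most one such coordinate. Therefore

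$$\text{the menus of one episode cover at most } nJ^n \text{ elements of }\Theta.\tag{3}$$

Given the menus, the *ideal model* keeps them at the free pairs and uses the true transition vectors at all pairs $(s,0)$. The next lemma is proved in Appendix B.

**Lemma 4.7.**

*(a) If the menus do not cover $\theta$, then in the ideal model, at $s_0$ with $H$ steps remaining, action $1$ is worse than action $0$ by at least $\mu$.*

*(b) In $M_\theta$, at $s_0$ with $H$ steps remaining, action $1$ is better than action $0$ by $\mu$.*

*(c) $M_\theta$ is unichain, with $T_M\le2S^2$ and $\Delta_M\ge1/(240H^3)$.*

Call the menus *accurate* if every vector offered for a pair $(s,0)$ is within $\ell_1$ distance $\alpha$ of the truth. Ideal values with $\tau$ steps remaining are at most $2\tau$ in absolute value. By backward induction, accurate menus therefore give action values within $\sum_{\tau<H}2\tau\alpha<\alpha H^2<\mu/2$ of the ideal ones. Together with Lemma 4.7(a), this gives

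$$\text{accurate menus that do not cover }\theta\text{ make the planner choose }0\text{ at }s_0\text{ in step }1.\tag{4}$$

**No information about $\theta$.** Define a *reference process* by running the sampler on the trajectories of the policy that always plays $0$. Neither $P_0$ nor the transitions of action $0$ depend on $\theta$, so the law of this process does not depend on $\theta$. Couple it with the real process on $M_\theta$ so that the two agree until the planner first plays action $1$.

An episode that starts at $o_1$ stays on the clock for $H-1$ steps and takes its last action at a random state. That action is $0$, because action $0$ has the strictly larger immediate reward at every state. An episode that starts with $(s_0,0)$ spends all its remaining steps on the clock. Hence action $1$ can first be played only at $s_0$ in step $1$.

**Failure events.** We exclude four events, each of probability at most $1/8$. The first three refer to the reference process.

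Let $E_1$ be the event that one of the first $K_0$ episodes starts at $s_0$. Its probability is at most $qK_0=1/8$.

Let $E_2$ be the event that, for some $k>K_0$ and some $s$, either $N_k(s,0)<N_0$ or $\|\hat P_k(\cdot\mid s,0)-P(\cdot\mid s,0)\|_1>\alpha/2$. Each episode independently visits $(s,0)$ in step $H$ with probability at least $1/(4S)$. By the Chernoff bound, some count is below $N_0$ after $K_0$ episodes with probability at most $S\exp(-N_0/4)\le1/16$.

Weissman et al. (2003) show that the empirical distribution of $N$ samples on $S$ points has $\ell_1$ error at least $t$ with probability at most $2^S\exp(-Nt^2/2)$. So some estimate based on at least $N_0$ samples has error above $\alpha/2$ with probability at most

$$S\sum_{N\ge N_0}2^S\exp(-N\alpha^2/8)\le\frac{16S\,2^S}{\alpha^2}\exp(-4S)\le\frac1{16}.$$

Here we used $B^2\ge S\ge50$ and $H\le S/10$. Thus $\mathbb P(E_2)\le1/8$.

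Let $E_3$ be the event that the menus of some episode $k\le K$ cover $\theta$. By (2) and (3), the average of $\mathbb P(E_3)$ over $\theta\in\Theta$ is at most $KnJ^n/L^n\le1/8$. Fix a $\theta$ with $\mathbb P(E_3)\le1/8$.

Let $E_4$ be the event that (1) fails in the real process on $M_\theta$. Its probability is at most $1/8$ by Definition 2.2.

**Regret outside the failure events.** Suppose none of the four events occurs. We show by induction that the two processes agree in all $K$ episodes. An episode $k\le K_0$ starts at $o_1$, so only action $0$ is played. In an episode $k>K_0$, the menus are accurate because $B/\sqrt{N_0}\le\alpha/2$, and they do not cover $\theta$. By (4), only action $0$ is played again.

Moreover, (4) and Lemma 4.7(b) give $V^*-V(\pi_k)\ge q\mu/(10H)$ for every $K_0<k\le K$. Therefore

$$\mathbb ER_K\ge\frac12(K-K_0)\frac{q\mu}{10H}\ge\frac{K}{3840\,K_0H^3}-1.$$

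Since $K_0=O(SB^2H^8)$, the theorem follows. ∎

### 4.2 Proof of Theorem 4.3

We turn occasional optimism into a regret bound, in the manner of Abeille and Lazaric (2017) and Russo (2019). Let $\sigma=\sqrt{1/m-1/H}$ and $\rho=(J/S)^{\min\{m,H-1\}}$. Write $\mathbb E_k$ for expectation given the history before episode $k$, and $\tilde V^{(k)}$ for the planner's value averaged over $P_0$.

Let $F_k$ be the event that $P_k^-\le P$ entrywise. Hoeffding's inequality and a union bound give $\mathbb P(F_k^c)\le S^2AHK\exp(-2\ell)\le1/(HK)$. So the episodes in which $F_k$ fails contribute at most $1$ to the expected regret.

**Probability of optimism.** The following lemma is proved in Appendix C.

**Lemma 4.8.** *There is an event $D$, determined by the sets $Z_i$ and of probability $\rho$, such that $\mathbb E_k[\tilde V^{(k)}\mid D]\ge V^*-\sigma H$ on $F_k$.*

**Regret in one episode.** Consider the process that moves according to $P_k^-$ and is killed with the remaining probability $\beta_k(s,a)$. Let $V^-(\pi)$ be the value of $\pi$ in this process, and let $\underline V=\max_\pi V^-(\pi)$. Let $\omega_k$ be the probability of being killed under $\pi_k$.

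Every offered vector dominates $P_k^-$, and on $F_k$ so does $P$. Hence, on $F_k$,

$$\underline V\le\tilde V^{(k)}\le V^-(\pi_k)+H\omega_k\le\min\{\underline V,\,V(\pi_k)\}+H\omega_k.\tag{5}$$

The quantity $\underline V$ is determined by the history. Lemma 4.8, (5) and the Cauchy–Schwarz inequality give

$$V^*-\sigma H-\underline V\le H\,\mathbb E_k[\omega_k\mid D]\le H\sqrt{\mathbb E_k[\omega_k^2]/\rho}.$$

By (5) we also have $\underline V-V(\pi_k)\le H\omega_k$. So, on $F_k$,

$$\mathbb E_k[V^*-V(\pi_k)]\le\sigma H+2H\sqrt{\mathbb E_k[\omega_k^2]/\rho}.\tag{6}$$

**Sum over episodes.** On $F_k$, the visit probabilities of the killed process are at most the true ones. Thus $\omega_k$ is at most the expectation of $\sum_h\beta_k(s_h,a_h)$ under $\pi_k$ in the true MDP. It follows that $\mathbb E_k[\omega_k^2]\le H\,\mathbb E_k\sum_h\beta_k(s_h,a_h)^2$.

We have $\beta_k^2\le\min\{1,S^2\ell/N_k\}$. A pair receives at most $2H$ visits in episodes where $N_k<H$. In any other episode, its $t$-th visit overall has $N_k\ge t/2$. Therefore

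$$\sum_{k,h}\beta_k(s_h,a_h)^2\le SA(2H+2S^2\ell^2)\le4HS^3A\ell^2.$$

Summing (6) over $k$ and applying the Cauchy–Schwarz inequality proves the theorem. ∎

## 5 Discussion and open problems

For a reward-blind sampler that offers one model inside a confidence set, guessing the right destination costs a factor of order $S$ under average reward. For a fixed horizon $H$ and large $S$, it costs $S^{H-O(1)}$. A polynomial guarantee in episodic MDPs therefore needs nearly $S$ samples per pair, a much larger radius, or a departure from Definition 2.1. Reward noise, signed vectors and fictitious states are such departures.

Several questions remain. We have not optimized the polynomial factor in Theorem 4.1. Its proof uses the radius condition, and we have not determined what reward-blind algorithms of unrestricted radius achieve in time-homogeneous MDPs. For $S\le H^2$, the bases of the exponentials in Theorems 4.1 and 4.3 differ by a factor $2H$. Finally, we do not know whether about $1/\varepsilon$ phases would suffice for a loss of $\varepsilon H$ per episode.

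## A Proof of Lemma 4.6

We give one construction for each term in $L$.

**Base $S/(2H)$.** Let $w=\lceil S/(2H)\rceil$. Take a path $c_{n-1}\to\dots\to c_0\to o_1$. For each $j\le n$, take $w$ further states that map to $c_{j-1}$. This uses $n(w+1)\le S/2+2H\le|X|$ states. Any other states map to $o_1$.

Let $\theta_j$ be any of the $w$ states attached to $c_{j-1}$, so that $|\Theta|=w^n$. Set $g_\theta(\theta_j)=b_j$, $g_\theta(c_0)=-2$, and $g_\theta=0$ elsewhere. Only an orbit that starts at some $\theta_j$ contains a positive score, and its $(j+1)$-th state is $c_0$. Since $b_j<2$, the property follows.

**Base $S-H^2$, when $S>H^2$.** Identify $X$ with a path $1\to2\to\dots\to|X|\to o_1$. Let $\Theta$ consist of all $\theta$ for which the integer intervals $[\theta_j-1,\theta_j+j]$ are disjoint and contained in $X$. Set $g_\theta(\theta_j)=b_j$, set $g_\theta=-2$ at both ends of each interval, and set $g_\theta=0$ elsewhere.

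Unless an orbit starts at $\theta_j$, it collects $-2$ immediately before collecting $b_j$. An orbit that starts at $\theta_j$ has sum $b_j$ for $j$ steps and then collects $-2$. This gives the property.

The intervals have total length $\Lambda=n(n+5)/2$, and $|X|-\Lambda=S-(H^2+5H-16)/2\ge S-H^2$. Arranging $n$ labelled intervals among $|X|-\Lambda$ empty positions gives

$$|\Theta|=\frac{(|X|-\Lambda+n)!}{(|X|-\Lambda)!}\ge(S-H^2)^n.\qquad∎$$

## B Proof of Lemma 4.7

**(a)** Let $U_\tau$ be the optimal score in the ideal model with $\tau$ steps remaining. The clock has $H-1$ states, so $U_\tau(o_1)=0$ for $\tau\le H-1$. Hence $U_\tau(s_-)=-2$ and $U_\tau(x)=G_\tau(x)$ for $1\le\tau\le H$ and $x\in X$.

Put $W_0=0$, $W_\tau=b_\tau$ for $1\le\tau\le n$, and $W_{n+1}=1$. We prove by induction that $U_\tau\le W_\tau$ at every state for $\tau\le n+1$. Let $1\le\tau\le n+2$ and assume this bound for all smaller indices. Three bounds follow.

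- *Clock states.* We have $U_1(o_{H-1})=0$, and $U_t(o_{H-1})\le\frac12(-2)+\frac12W_{t-1}\le0$ for $2\le t\le\tau$. So $U_\tau(o_i)\le0$ for all $i$.
- *Gate and exits.* Action $0$ has value at most $0$, and action $1$ has value at most $W_{\tau-1}-1$. So $U_\tau\le(W_{\tau-1}-1)_+\le1$ at these states.
- *Delay states.* $U_\tau(d_j)$ is a convex combination of $0$ and values of exits with fewer steps remaining. So it is at most $1$.

Together with Lemma 4.6, these bounds complete the induction. They also show that

$$U_j(s)\le b_j-\frac1{2n}\qquad\text{for }1\le j\le n\text{ and }s\ne\theta_j,\tag{7}$$

and that $U_{n+2}\le0$ at every state other than the delay states.

Start at $d_i$ with $n+2$ steps remaining. For $1\le j\le n$, the first exit is reached with $j+1$ steps remaining with probability $p_j$, and that exit is $u_{i+j}$. Exits reached later have value $0$. Thus

$$U_{n+2}(d_i)=\sum_{j=1}^np_j\,U_{j+1}(u_{i+j}),\qquad U_{j+1}(u_{i+j})\le b_j-1.\tag{8}$$

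Suppose $\theta$ is not covered. Then for each $i$ there is a $j$ such that every vector in the corresponding menu puts mass at least $1/2$ outside $\theta_j$. For this $j$, (7) gives $U_{j+1}(u_{i+j})\le b_j-1-1/(4n)$. Since $p_j\ge1/(3n)$, (8) gives $U_{n+2}(d_i)\le v-2\mu$.

As $n+2=H-1$ and $v>2\mu$, we have $U_{H-1}\le v-2\mu$ at every state. So action $1$ at the gate has value at most $-1+v-2\mu$, whatever its menu. Action $0$ has value $-1+v-\mu$.

**(b)** Now let $U_\tau$ be the optimal score in $M_\theta$, which is the ideal model whose menus contain only the true vectors. Here $U_{j+1}(u_j)=b_j-1$, so (8) gives $U_{H-1}(d_n)=v$. Action $1$ at the gate therefore has value $-1+v$.

**(c)** At $u_j$, action $0$ has value $0$. Action $1$ has value $b_j-1\ge1/2$ or value at most $-1$.

Consider $s_0$ with $\tau<H$ steps remaining. The exit $u_1$ can no longer be reached with two steps remaining, so $U_{\tau-1}(d_n)\le v-p_1(b_1-1)\le v-2\mu$. With (b), the two actions at $s_0$ always differ by at least $\mu$. In units of reward, $\Delta_M\ge\mu/(10H)\ge1/(240H^3)$.

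From any state and under any policy, the expected time to complete a transition out of $o_{H-1}$ is at most $1+n+1+|X|+(H-1)\le S$. That transition reaches any given state with probability at least $1/(2S)$. So $M_\theta$ is unichain and $T_M\le2S^2$. ∎

## C Proof of Lemma 4.8

Let $\eta=m/H$. Continue the counter beyond step $H$, and let $\zeta$ be the step at which it reaches $0$. This is a sum of $m$ geometric variables, with mean $H$ and variance $m(1-\eta)/\eta^2=\sigma^2H^2$.

Let $Y_i(s)$ be the optimal expected reward in the true MDP, starting from state $s$ and counter $i$, until the counter reaches $0$. Then $Y_0=0$, $Y_i\le i/\eta$, and for $i\ge1$,

$$Y_i(s)=\max_a\Big\{r(s,a)+P(\cdot\mid s,a)^\top\big((1-\eta)Y_i+\eta Y_{i-1}\big)\Big\}.\tag{9}$$

Following an optimal $H$-step policy shows that $P_0^\top Y_m\ge V^*-\mathbb E(H-\zeta)_+$.

Let $z_i$ be a state maximizing $Y_i$. Let $D$ be the event that $z_i\in Z_i$ for all $1\le i\le\min\{m,H-1\}$. This range contains every positive value that $I_h$ can take for $h\ge1$. The event $D$ has probability $\rho$ and is independent of the counter and the history. On $F_k$, the vector $(P-P_k^-)(\cdot\mid s,a)$ is nonnegative with total mass $\beta_k(s,a)$. Hence

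$$\big(P_k^-(\cdot\mid s,a)+\beta_k(s,a)\mathbb 1_{z_i}\big)^\top Y_i\ge P(\cdot\mid s,a)^\top Y_i.\tag{10}$$

Condition on $D$ and on a history in $F_k$, and consider the following strategy in the perturbed model. At step $h$, play a maximizer of (9) for $i=I_{h-1}$ and select the direction $z_{I_h}$. Either choice is arbitrary when its index is $0$. By (9) and (10),

$$\sum_{t\le\min\{h,\zeta\}}r(s_t,a_t)+Y_{I_h}(s_{h+1}),\qquad h=0,\dots,H,$$

is a submartingale for the filtration that reveals $\xi_h$ and $s_{h+1}$ at step $h$. Also $\mathbb E\,Y_{I_H}(s_{H+1})\le\mathbb E[I_H]/\eta=\mathbb E(\zeta-H)_+$. So the expected $H$-step reward of the strategy is at least

$$P_0^\top Y_m-\mathbb E(\zeta-H)_+\ge V^*-\mathbb E|\zeta-H|\ge V^*-\sigma H.$$

Given the counter and the sets $Z_i$, this strategy is one of the planner's options, so its value is at most $\tilde V^{(k)}$. ∎

## D Proofs of Propositions 4.4 and 4.5

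**Proposition 4.4.** Episodes start at a state $o$, where action $0$ always returns to $o$. Choose states $\theta_2,\dots,\theta_H$ different from $o$. In step $1$, the pair $(o,1)$ has score $-(H-4/3)$ and leads to $\theta_2$. In step $h\ge2$, the pair $(\theta_h,0)$ has score $1$ and leads to $\theta_{h+1}$, where $\theta_{H+1}=o$. Every other use of action $0$ has score $0$ and leads to $o$. A score $g$ corresponds to the reward $1/2+g/(10H)$. Every other use of action $1$ has reward $0$ and leads to $o$, and as in Section 4.1 it is never chosen.

Under any menus, starting with action $0$ has nonnegative expected score. So the planner starts with action $1$ only if, in its model, it misses at most $1/3$ of a unit score in expectation. Its model then follows the whole path $\theta_2,\dots,\theta_H$ with probability at least $2/3$. Each transition of that path must therefore have mass more than $1/2$ in some offered vector. The menus of one episode allow at most $J^{H-1}$ such paths.

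The reference process that always plays $0$ does not depend on $\theta$. Averaging over the $(S-1)^{H-1}$ choices gives a $\theta$ for which action $1$ is never played with probability at least $1/2$. On that event, each episode has regret $1/(30H)$. ∎

**Proposition 4.5.** The states are $s_0,x_1,\dots,x_{S-1}$, and the MDPs are indexed by $\theta\in\{1,\dots,S-1\}$. Both actions at $x_j$ lead to $s_0$, with reward $r(x_j)=1$ if $j=\theta$ and $0$ otherwise. The pair $(s_0,0)$ has reward $1/2$ and leads to a uniformly random $x_j$. The pair $(s_0,1)$ has reward $0$. It leads to $x_\theta$ with probability $3/4$ and to a uniformly random $x_j$ otherwise. These MDPs are unichain, and $\lambda^*\ge3/8$.

Let $f(s_0)=0$ and $f(x_j)=r(x_j)-1/3$. Since $S\ge7$, the inequality $r(s,a)+p^\top f-f(s)\le1/3$ holds for the true vector $p$ of every pair other than $(s_0,1)$. At $(s_0,1)$ it holds for every $p$ with $p(x_\theta)\le1/2$. As $f$ has span $1$, an $\ell_1$ error of $1/24$ adds at most $1/48$ to the left side.

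Summing along a trajectory bounds the perturbed average reward by $17/48\le\lambda^*-1/48$, unless some vector offered for $(s_0,1)$ has mass more than $1/2$ on $x_\theta$. A menu does this for at most $J$ values of $\theta$. Averaging over $\theta$ completes the proof. ∎
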